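# When Is Rescaling the Only Invariance? Almost-Everywhere Identifiability of Feedforward and Recurrent ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks usually have invariances other than node-wise rescaling on a set of weights of positive measure. We ask which architectures are exempt. For graphs in which every hidden unit feeds an output, we give an exact criterion that can be tested by bipartite matching. When it holds, we list all weights that compute a typical function. For arbitrary graphs the question is NP-hard. Turning to shared weights, we show that almost every one-layer recurrent ReLU network is determined, up to permutation and rescaling, by sequences of length two. We find the exact input dimension at which this extends to stacked networks with skip connections. Without skip connections it fails, but every stacked architecture still has an open set of identifiable parameters.

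## 1 Introduction

An optimization method that is meant to act on functions has to respect every change of weights that preserves the function. Path-SGD respects node-wise rescalings. Neyshabur [1, Chapter 8], building on [2, 3], asks whether this is enough. That chapter determines the rescalings compatible with the weight sharing of a recurrent neural network (RNN). It also shows that, without sharing, rescalings are the only infinitesimal invariances whenever the path features are linearly independent. It then points out an obstacle. A unit that listens only to other ReLUs, through negative weights, is never active, and this persists on an open set. Later work on deep networks has therefore looked for *some* identifiable weights.

The obstacle, however, depends on the graph. In a recurrent layer every unit receives a new input at every step, and no open set of weights silences it. Merely connecting all units to the input does not suffice, since $[x-2[x]_+-2[-x]_+-1]_+$ is identically zero, as are its small perturbations.

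Which architectures have no further invariances at *almost every* setting of the weights? Can this be read off the graph? And are the rescalings found in [1] the only invariances of an RNN?

### 1.1 Main Contributions

1. *Traps (Section 3).* We identify the combinatorial structure that lets an open set of weights prevent given units from being active together. In its absence, their pre-activations are global coordinates on the input space.
2. *Feedforward networks (Section 4).* We give a sufficient condition that applies to any graph and allows sharing. For unshared networks whose hidden units all feed an output, it is necessary as well, and we describe all equivalent weights. The general problem is NP-hard.
3. *Recurrent networks (Section 5).* We settle the almost-everywhere question for RNNs of every depth and width, with and without skip connections.

**Related Works.** For tanh-like activations, generic identifiability is known for layered networks [4], recurrent networks [5] and general graphs [6]. These arguments do not cover the ReLU. Its symmetries with one hidden layer, including sign flips, are described in [7]. For deeper networks, [8, 9, 10] give conditions on the weights that imply local or global identifiability, and [14] studies how the degrees of freedom vary with the weights. Identifiable weights exist under successively weaker restrictions on the widths [11, 12], down to widths of at least two [13]. We know of no earlier almost-everywhere theorem for deep ReLU networks, and no earlier identifiability theorem for stacked ReLU RNNs.

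We borrow several ideas. Reading weights off the places where the zero set of one unit bends along that of another comes from [8, 11]. Pairs of units that are never active together appear in [12]. Discarding degenerate competitors by a dimension count is as in [13]. Our criterion is in the spirit of structural controllability [15], the reduction follows the forbidden pairs problem [17], and Theorem 7 uses the Hankel matrices of linear realization theory [18].

## 2 Preliminaries

**Networks.** Let $G$ be a directed acyclic graph with $n$ input nodes, a bias node with value $1$, a set $V$ of hidden units, and output nodes that have no outgoing edges. The bias node feeds every hidden and output node, and every hidden unit has a path to an output. For $x\in\mathbb R^n$, each hidden or output node $v$ computes
$$z_v=\ell_v(x)+\sum_{u\in V:\,u\to v}w_{uv}h_u,\qquad \ell_v(x)=\langle b_v,x\rangle+c_v,\qquad h_u=[z_u]_+ .$$
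Here $b_v$ is supported on the inputs that feed $v$. The function $f$ is the vector of output values. A hidden unit is *active* if $z_v>0$, and it *vanishes* on $Z_v=\{x:z_v(x)=0\}$. We write $u\prec v$ if the hidden unit $u$ is a proper ancestor of $v$.

**Sharing.** As in [1], the weights are $w_e=\theta_{\pi(e)}$ for a map $\pi$ from edges onto parameters. We assume that edges leaving hidden units do not share parameters with edges leaving the input or bias nodes. We call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$, which is true of almost every $\theta$. A matrix of integer polynomials in $\theta$ attains its largest rank at every generic $\theta$.

**Invariances.** Three operations on the edge weights preserve $f$.

- A *rescaling* multiplies each $w_{uv}$ by $\beta_v/\beta_u$, where $\beta>0$ and $\beta=1$ outside $V$. It is *feasible* if this factor is equal on edges that share a parameter.
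- An *automorphism* is a permutation of $V$ that preserves the edges.
- Call $q\in V$ *bypassed* if every parent of $q$, including input nodes, is a parent of every child of $q$. The *reflection* at such a unit adds $w_{sq}w_{qv}$ to $w_{sv}$ for all $s\to q\to v$, and negates the weights entering $q$. It preserves $f$ because $[z]_+=[-z]_++z$.

Let $N(\theta)$ be the space of directions along which $f_\theta(x)$ has derivative zero at every $x$ where no unit vanishes. It contains the space $R(\theta)$ tangent to the feasible rescalings.

**Definition 1.** An architecture is *rigid* if $N(\theta)=R(\theta)$ for almost every $\theta$.

Without sharing, this says that the degrees of freedom of [1, Section 8.2] equal the number of edges minus $|V|$ almost everywhere.

## 3 Traps: Which Units Can Be Active Together

**Definition 2.** A *trap* for $P\subseteq V$ is a nonempty set $Y\subseteq V$ such that:

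1. every unit of $Y\setminus P$ has a child in $Y$;
2. for generic $\theta$, each $b_u$ with $u\in Y$ lies in the span of $\{b_q:q\in Y\setminus\{u\}\}$.

Without sharing, the generic rank of $\{b_u:u\in Y\}$ is the size of a maximum matching between $Y$ and the inputs [16]. The second condition then says that deleting any one unit of $Y$ leaves this size unchanged. A unit with no input edge is a trap for itself. The three units in the example of the introduction form a trap for the outer one.

**Lemma 1.** *If $P$ has no trap and $\theta$ is generic, there is a piecewise affine homeomorphism of $\mathbb R^n$ that has the functions $z_v$, $v\in P$, among its coordinates. Without sharing, the existence of a trap can be decided in polynomial time.*

**Lemma 2.** *Suppose there is no sharing and $P$ has a trap. Then, on a nonempty open set of weights, $\min_{v\in P}z_v(x)<0$ for every $x$.*

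Sharing can also force distinct units to vanish together. The next definition excludes this.

**Definition 3.** A set $P$ is *free* if it has no trap and, for generic $\theta$, no $\ell_q$ with $q\in V\setminus P$ lies in the span of $\{\ell_v:v\in P\}$.

If $P$ has no trap, the vectors $b_v$, $v\in P$, are independent, since a minimal dependent subset would be a trap. Hence subsets of free sets are free. Without sharing, the second requirement is automatic. The coefficients of a relation would be determined by the vectors $b$, and the generic bias $c_q$ cannot then satisfy it.

## 4 Invariances in Feedforward Networks

**Theorem 3.** *Suppose every edge leaving a hidden unit is the first edge of a path to an output whose hidden units form a free set. Then the architecture is rigid. Sharing is allowed.*

When every hidden unit feeds an output, these paths need at most two hidden units, and the condition becomes exact.

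**Theorem 4.** *Suppose there is no sharing and every hidden unit has an edge to an output. The following are equivalent.*

*(a) The architecture is rigid.*

*(b) No single hidden unit, and no pair of adjacent hidden units, has a trap.*

*(c) For almost every $w$, the weights $w'$ with $f_{w'}=f_w$ are exactly those obtained from $w$ by rescalings, automorphisms and reflections.*

Nothing is assumed about $w'$ in (c), and (b) can be tested in polynomial time. For example, take the complete acyclic graph in which each of $H$ hidden units, and the output, sees all inputs and all earlier units. It is rigid exactly when $H\le n$. A typical function then has $2^H$ representations up to rescaling.

Rigidity is strictly weaker than the independence of path features required in [1]. Consider a chain $u\to q\to v$ in which $u$ and $v$ read $x_1$, $q$ reads $x_2$, and all three feed the output. It satisfies (b). Yet $\{u,v\}$ is a trap for the whole chain, so the feature of that path is zero on an open set of weights.

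**Hardness.** Without the edges to the outputs, no efficient criterion exists unless P = NP.

**Theorem 5.** *Deciding whether a graph without sharing is rigid is NP-hard.*

## 5 Invariances in Recurrent Networks

Consider an RNN with inputs $x_t\in\mathbb R^{n_0}$ and $L$ hidden layers of widths $n_1,\dots,n_L$. Put $H=n_1+\dots+n_L$ and stack the layers into one state $h_t\in\mathbb R^H$:
$$z_t=Uh_t+Ah_{t-1}+Bx_t+c,\qquad h_t=[z_t]_+,\qquad y_t=Ch_t+c_0,\qquad h_0=0 .$$
The matrix $A$ is block diagonal, and $U$ has only the blocks $(l,l-1)$. In the *plain* RNN of [1], the matrix $B$ feeds only the first layer and $C$ reads only the last. With *skip connections* [19], both are full matrices. The two models coincide for $L=1$.

We call $\theta'$ *equivalent* to $\theta$ if
$$(U',A',B',c',C',c_0')=(DUD^{-1},\,DAD^{-1},\,DB,\,Dc,\,CD^{-1},\,c_0),$$
where $D$ is a positive diagonal matrix times a permutation that preserves the layers. Diagonal $D$ give the feasible rescalings of [1, Section 8.1].

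**Theorem 6.** *Consider an RNN with skip connections on sequences of length $T\ge2$. If*
$$n_0>n_1+\dots+n_{L-1},\tag{1}$$
*then it is rigid, and for almost every $\theta$, every $\theta'$ with the same outputs is equivalent to $\theta$. If (1) fails, there is a nonempty open set of parameters on which some unit is never active at any time.*

Condition (1) always holds for one recurrent layer, even with scalar inputs and arbitrary width. Under (1), the behavior of a typical network on sequences of length two determines its behavior at all lengths. Moreover, Path-SGD commutes with permutations and feasible rescalings [1, Section 9.3]. For almost every initialization, the functions it visits therefore depend on the initial weights only through the initial function.

Plain stacked networks show both behaviors.

**Theorem 7.** *Consider a plain RNN with arbitrary positive widths.*

*(a) There is a nonempty open set of $\theta$ for which every $\theta'$ with the same outputs on sequences of length $3H+1$ is equivalent to $\theta$.*

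*(b) If $L\ge2$, the architecture is not rigid at any length. If also $n_L\ge2$, then for every $T$ there is a nonempty open set of $\theta$ on which the outputs up to time $T$ do not determine the output at time $T+1$.*

Part (a) includes layers of width one. The feedforward analogue is false, because a chain of single units has at most two kinks however long it is.

Part (a) also restricts invariances that are defined on the whole parameter space, as they are in [1]. Let $\mathcal T$ be a real-analytic map that preserves the function. For some fixed permutation, the path products of $\mathcal T(\theta)$ equal the permuted path products of $\theta$ on a set of positive measure. By analyticity they are equal everywhere.

## 6 Proofs

### 6.1 Proof of Lemma 1

Start from $Y=V$ and apply the following moves for as long as possible.

- Discard a unit outside $P$ that has no child in $Y$.
- *Pick* and remove a unit $u$ whose $b_u$ is outside the span of the other vectors indexed by $Y$.

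No member of a trap is ever removed, and a nonempty set that admits no move is a trap. This gives the algorithm.

Suppose the process empties $Y$. Let $u_1,\dots,u_k$ be the picked units, which include all of $P$. Let $Y_i$ be the current set just before $u_i$ is picked. A discarded unit has no remaining child, so every hidden parent of a unit in $Y_i$ lies in $Y_i\cup\{u_1,\dots,u_{i-1}\}$. Choose $\xi_i$ with
$$\langle b_{u_i},\xi_i\rangle=1,\qquad \langle b_q,\xi_i\rangle=0\quad\text{for } q\in Y_i\setminus\{u_i\}.$$
The matrix $\langle b_{u_j},\xi_i\rangle$ is unitriangular, so the $\xi_i$ are independent. Write $x=x^\perp+\sum_i s_i\xi_i$ with $x^\perp$ orthogonal to all $\xi_i$, and define
$$\Psi(x)=\big(x^\perp,z_{u_1}(x),\dots,z_{u_k}(x)\big).$$

To invert $\Psi$, fix $\zeta\in\mathbb R^k$ and clamp the output of each $u_i$ to the constant $[\zeta_i]_+$. Let $\tilde z$ be the pre-activations of the clamped network. By induction in topological order, $z_{u_i}(x)=\zeta_i$ for all $i$ if and only if $\tilde z_{u_i}(x)=\zeta_i$ for all $i$.

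Every hidden parent of a unit in $Y_i$ is clamped or lies in $Y_i\setminus\{u_i\}$. A second induction therefore shows that neither $\tilde z_{u_i}-s_i$ nor any $\tilde z_q$ with $q\in Y_i\setminus\{u_i\}$ depends on $s_i$. Since $u_j\in Y_i$ for $j\ge i$,
$$\tilde z_{u_j}=s_j+F_j(x^\perp,\zeta,s_{j+1},\dots,s_k),$$
with $F_j$ continuous and piecewise affine. Solving for $s_k,\dots,s_1$ in turn gives a continuous piecewise affine inverse. ∎

### 6.2 Proof of Lemma 2

Let $Y$ be a trap, and put $Y^+=Y\cap P$ and $Y^-=Y\setminus P$. The set $Y^+$ is nonempty because $G$ is acyclic. For generic input weights, the $b_u$, $u\in Y$, satisfy a linear relation with no zero coefficient. After negating some of these vectors,
$$\sum_{v\in Y^+}\eta_vb_v=\sum_{q\in Y^-}\eta_qb_q,\qquad \eta>0 .$$
The rank of the family is maximal and hence locally constant. So all nearby input weights satisfy such a relation with nearby $\eta$.

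Among edges leaving hidden units, give negative weights to those entering $Y^+$ and positive weights to those entering $Y^-$. Then
$$\sum_{v\in Y^+}\eta_vz_v=\kappa+\sum_{q\in Y^-}\eta_qz_q-\sum_{u\in V}m_uh_u,\qquad m_u=\sum_{s\in Y:\,u\to s}\eta_s|w_{us}|,$$
where $\kappa=\sum_{Y^+}\eta_vc_v-\sum_{Y^-}\eta_qc_q$. Each $q\in Y^-$ has a child in $Y$, so large weights give $m_q>\eta_q$. The right side is then at most $\kappa$. Choose the biases so that $\kappa<0$. All the requirements are strict inequalities, so they hold on an open set. ∎

### 6.3 General Position

For a pattern $g\in\{0,1\}^V$, let $\lambda_v^g$ be the affine function computed at $v$ when each ReLU $u$ is replaced by multiplication by $g_u$. Let $\tau^g_{uv}$ be the sum of the weight products over the paths from $u$ to $v$ whose interior units have $g=1$. Then
$$\lambda_v^{g}\big|_{g_u=1}-\lambda_v^{g}\big|_{g_u=0}=\tau^g_{uv}\,\lambda^g_u .\tag{2}$$
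A nonempty sum of path products is a nonzero polynomial, so it is nonzero at generic $\theta$. In particular, no $\lambda_v^g$ is identically zero. A pattern is *realized* if it is the activation pattern at a point where no unit vanishes.

**Lemma 8.** *Let $\theta$ be generic and let $P$ be free.*

*(a) For $q\in V\setminus P$, the functions $\lambda_v$, $v\in P\cup\{q\}$, are linearly independent, even if a different pattern is used for each.*

*(b) For $S\subseteq P$, the points where exactly the units of $S$ vanish are dense in $\bigcap_{v\in S}Z_v$. At some of them, all units of $P\setminus S$ are active. Near each of them, all $2^{|S|}$ patterns on $S$ are realized.*

*(c) If all singletons are free, the functions $1$, $x_1,\dots,x_n$ and $h_v$, $v\in V$, are linearly independent.*

*Proof.* (a) Setting the parameters on edges leaving hidden units to zero turns these functions into the $\ell_v$, which are independent. The generic rank is at least as large.

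(b) In the coordinates of Lemma 1 for $P$, the intersection is a coordinate subspace of dimension $n-|S|$. By (a) applied to $S$, the part where a further unit vanishes is a finite union of polyhedra of smaller dimension. The other claims are immediate in these coordinates.

(c) In a linear relation, take the last unit $v$ in topological order with a nonzero coefficient. Near a point where only $v$ vanishes, $h_v$ is not affine and all the other terms are. ∎

### 6.4 Proof of Theorem 3

Let $\theta$ be generic and $\Delta\in N(\theta)$. View $\Delta$ as a direction in the space of all edge weights, and denote the derivative along it by a dot. Then
$$\dot\lambda_o^g=0\quad\text{for every output $o$ and every realized pattern $g$.}\tag{3}$$
Subtracting an infinitesimal rescaling from $\Delta$, feasible or not, preserves (3). We go through the hidden units in topological order and subtract a rescaling at each, so that $\Delta$ becomes zero on its incoming edges. Suppose this has been done for the units before $v$.

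Suppose a pattern $g$ is realized with both values of $g_v$, and $\tau^g_{vo}\ne0$ for some output $o$. By (2) and (3), the product $\tau^g_{vo}\lambda^g_v$ has derivative zero. Hence $\dot\lambda_v^g$ is a multiple of $\lambda_v^g$.

If $v$ has no hidden parent, Lemma 8(b), applied to a free path from $v$, supplies such a pattern. Thus $\dot\ell_v$ is a multiple of $\ell_v$, and a rescaling at $v$ removes it.

Otherwise, for each hidden parent $u$, take a free path that starts with $u\to v$. Choose a point where exactly $u$ and $v$ vanish and the rest of the path is active. Let $g$ be the pattern there, with $g_u=g_v=0$. The observation above applies for both values of $g_u$. Omitting the superscript $g$ and using $\dot\lambda_u=0$, we obtain scalars $\rho_u,\rho'_u$ with
$$\dot\lambda_v=\rho_u\lambda_v,\qquad \dot\lambda_v+\dot\tau_{uv}\lambda_u=\rho_u'(\lambda_v+\tau_{uv}\lambda_u).$$
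Since $\lambda_u$ and $\lambda_v$ are independent, $\rho'_u=\rho_u$ and $\dot\tau_{uv}=\rho_u\tau_{uv}$. Expanding over the hidden parents $p$ of $v$ gives
$$\dot\ell_v+\sum_p\dot w_{pv}\,g_p\lambda_p=\rho_u\lambda_v,\qquad 
\dot w_{uv}+\sum_{p\ne u}\dot w_{pv}\,g_p\tau_{up}=\rho_u\tau_{uv}.\tag{4}$$

Collect (4) over all $u$, each with its own pattern held fixed. This is a homogeneous linear system in the unknowns $\dot\ell_v$, $(\dot w_{pv})_p$ and $(\rho_u)_u$, and its coefficients are integer polynomials in $\theta$. When the parameters on edges leaving hidden units are set to zero, it reduces to $\dot w_{uv}=0$ and $\dot\ell_v=\rho_u\ell_v$. That system has a one-dimensional solution space. So the solution space at generic $\theta$ has dimension at most one, and it contains $(\ell_v,(w_{pv})_p,\mathbf 1)$. Again a rescaling at $v$ removes $\Delta$ from the incoming edges.

At the end, (3) reads $\dot\ell_o+\sum_u\dot w_{uo}h_u=0$ for each output, so the remainder of $\Delta$ is zero by Lemma 8(c). The original $\Delta$ was therefore an infinitesimal rescaling. It respects the sharing, so it lies in $R(\theta)$. ∎

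### 6.5 Proof of Theorem 4

Theorem 3 gives (b) ⇒ (a). Suppose (b) fails, and take the open set of Lemma 2. If $P=\{v\}$, the bias of $v$ can vary in this set without changing $h_v=0$. If $P=\{u,v\}$ with $u\to v$, then $w_{uv}$ can vary without changing $h_v$, because $v$ is inactive whenever $u$ is active. In both cases a path product varies continuously while $f$ stays fixed. This contradicts (a). It also contradicts (c), which allows only finitely many solutions up to rescaling.

We prove (b) ⇒ (c) in a form that also serves for RNNs.

**Lemma 9.** *Suppose every hidden unit feeds an output, and all singletons and adjacent pairs of hidden units are free. Suppose also that either (I) there is no sharing, or (II) every pair $u\prec v$ is free. If $\theta$ is generic and $f_{\theta'}=f_\theta$, then $w'$ arises from $w$ by reflections, a rescaling and an automorphism.*

*Proof.* **Step 1: $\theta'$ may be taken generic.** Let there be $k$ parameters. The logarithms of the feasible rescalings form a rational subspace of $\mathbb R^V$, of dimension $r$ say. Since every unit has a bias, $\dim R(\theta)=r$.

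Let $K$ be the field generated by the coefficients of the affine pieces of $f$. These coefficients are polynomials in $\theta$, and the kernel of their Jacobian is $N(\theta)$. The proof of Theorem 3 shows that $N(\theta)=R(\theta)$. By the Jacobian criterion, $K$ has transcendence degree $k-r$ over $\mathbb Q$.

Let $\Phi$ be the vector of weight products along the paths from input or bias nodes to outputs. It is invariant under rescaling, so the domain $\mathbb Q[\Phi]$ has transcendence degree at most $k-r$. Also $K\subseteq\mathbb Q(\Phi(\theta'))$. If a coordinate of $\theta'$ were zero, evaluation at $\theta'$ would have a nonzero kernel on $\mathbb Q[\Phi]$. Its image would then have transcendence degree below $k-r$, which is impossible.

Choose an integer basis $a^1,\dots,a^r$ of the rational subspace, and positive numbers $t_1,\dots,t_r$ algebraically independent over $\mathbb Q(\theta')$. Rescale $\theta'$ by $\beta_v=\prod_i t_i^{a^i_v}$ to obtain $\theta''$. Since $\beta_v=c''_v/c'_v$, the coordinates of $\theta''$ have transcendence degree $r$ over $\mathbb Q(\theta')$, and so at least $r$ over $K$. As $K\subseteq\mathbb Q(\theta'')$, their transcendence degree over $\mathbb Q$ is $k$. Replace $\theta'$ by $\theta''$. The two networks now play symmetric roles.

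**Step 2: the zero sets agree.** We first check that if $u\prec v$ and $q$ is a third unit, then $Z_u\cap Z_v\cap Z_q$ has codimension at least three. In case (II) this follows from Lemma 8(a). In case (I), fix a pattern. The constant terms of the $\lambda^g$ are a unitriangular image of the biases, so they are linearly independent over the field generated by the other weights. Hence three of these functions have either independent gradients or no common zero.

Let $\Sigma$ be the set where $f$ is not locally affine. Since $v$ feeds an output, (2) shows that $\Sigma$ contains every point where only $v$ vanishes. By Lemma 8(b),
$$\Sigma=\bigcup_vZ_v=\bigcup_vZ'_v .$$
Call a relatively open piece of a hyperplane inside $\Sigma$ a *wall*. By Lemma 8(a), its hyperplane has the form $\{\lambda'^{\,g}_q=0\}$ for exactly one primed unit $q$, which we call its *owner*. On a dense subset of the wall, the owner is the only primed unit that vanishes. There $z'_q$ changes sign across the wall, and no other primed pre-activation does.

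Fix $v$. Obtain $Z_v^\circ$ from $Z_v$ by deleting the points where an ancestor of $v$ and a third unit both vanish. By Lemma 1 and the codimension bound, $Z_v^\circ$ is connected and dense in $Z_v$. At a point of $Z_v^\circ$ there are two possibilities.

- No ancestor vanishes, and $z_v$ is locally affine.
- Exactly one other unit $u\prec v$ vanishes. Locally $z_u=\lambda$ and $z_v=\mu+\tau[\lambda]_+$, where $\lambda$ and $\mu$ are affine with independent gradients.

In the first case, and in the second with $\tau=0$, the set $Z_v$ is locally one wall. Otherwise $\Sigma$ cuts a small ball into four convex regions separated by four walls. Going once around these regions, each $z'_q$ changes sign an even number of times. So each primed unit owns an even number of the four walls. The two walls in $\{\lambda=0\}$ have the same owner, and therefore so do the two walls in $Z_v$.

The owner is thus constant along $Z_v^\circ$, and $Z_v\subseteq Z'_q$ for some $q$. By symmetry $Z'_q$ lies in some $Z_{\tilde v}$, and Lemma 8(b) forces $\tilde v=v$. We relabel the primed units so that $Z'_v=Z_v$ for all $v$. The primed network now lives on a graph $G'$ isomorphic to $G$.

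Suppose $u\to v$ is a hidden edge of $G$. At a point where exactly $u$ and $v$ vanish we have $\tau\ne0$, so $Z_v$ bends. Hence $u$ is an ancestor of $v$ in $G'$. By symmetry, the two graphs have the same ancestor relation.

Near a point of $Z_v^\circ$, the functions $z_v$ and $z_v'$ are consequently both affine, or both affine on each side of $\{\lambda=0\}$. They have the same zero set, so they are proportional on each side. Continuity along $\{\lambda=0\}$ makes the two factors equal. By connectedness there is a constant $\alpha_v\neq0$ with
$$z'_v=\alpha_vz_v\quad\text{on a neighborhood of }Z^\circ_v .\tag{5}$$

**Step 3: (5) holds everywhere.** Rescale the primed edge weights so that $\alpha_v=\pm1$, and put $S=\{v:\alpha_v=-1\}$. Let $\omega_{sv}$ be the sum of the weight products over the paths of $G$ from $s$ to $v$ whose interior lies in $S$. For an input or bias node $s$, let $h'_s$ denote its value.

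Assume inductively that $z'_u=\alpha_uz_u$ everywhere for all $u\prec v$. Then $h_u=h'_u+z_u$ for ancestors in $S$, and $h_u=h'_u$ for the others. Repeated substitution gives
$$z_v=\sum_s\omega_{sv}h'_s .\tag{6}$$
The same formula holds for each ancestor $u$, so $w'_{su}=\alpha_u\omega_{su}$ by Lemma 8(c). We must show that
$$F=\alpha_vz'_v-z_v=\sum_s\gamma_sh'_s,\qquad\gamma_s=\alpha_vw'_{sv}-\omega_{sv},$$
is zero. Here missing edges have weight zero.

Call $s\prec v$ *crossing* if there is a point where exactly $s$ and $v$ vanish. By (5), $F$ is zero near that point, so its kink across $Z_s$ is zero. With $g$ the primed pattern there, this says
$$\gamma_s+\sum_{s\prec q\prec v}\gamma_q\,g_q\,\tau'^{\,g}_{sq}=0 .\tag{7}$$
A non-crossing ancestor $s$ is a parent of $v$ in neither graph, by Lemma 8(b), so $\gamma_s=-\omega_{sv}$. It suffices to show that $\omega_{sv}=0$ for these $s$. Then (7), used in reverse topological order, makes $\gamma_s=0$ for all hidden $s$. The function $F$ is then affine and zero on an open set, so it is zero.

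In case (II), every ancestor is crossing and we are done. In case (I), identify $\mathbb Z[\theta]$ with a polynomial ring, and let $\mathfrak m$ be the ideal generated by the weights of edges leaving hidden units. For non-crossing $s$, every path to $v$ has at least two edges, so $\gamma_s\in\mathfrak m^2$. The primed weights entering ancestors of $v$ lie in $\mathbb Z[\theta]$, so (7) gives $\gamma_s\in\mathfrak m^2$ for all hidden $s$. Comparing coefficients of $x_i$ on an open set where $F=0$ and the pattern is constant gives $\gamma_i\in\mathfrak m^2$ for every input $i$.

Suppose input $i$ feeds, in $G$, either $v$ or a parent of $v$ that lies in $S$. Then $\omega_{iv}\notin\mathfrak m^2$. Thus $w'_{iv}\neq0$, and $i$ feeds $v$ in $G'$. By symmetry, every input that feeds $v$ in $G'$ also feeds it in $G$. We conclude that, in $G$, the unit $v$ reads every input read by its parents in $S$. The same was shown for the ancestors of $v$ earlier in the induction.

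Now suppose a non-crossing $s$ has $\omega_{sv}\ne0$. There is then a path $s\to q_1\to\dots\to q_j\to v$ with all $q_i\in S$, and $v$ reads every input of every $q_i$. By Lemma 8(b), the pair $\{s,v\}$ has a trap $Y$. It contains $v$, since $\{s\}$ has no trap.

So $b_v$ lies in the span of the other vectors indexed by $Y$. Its nonzero entries are algebraically independent of those vectors, so the span contains the whole coordinate subspace read by $v$. In particular it contains every $b_{q_i}$. Then $Y\cup\{q_1,\dots,q_j\}$ is a trap for $\{v\}$, which is a contradiction.

**Step 4: the weights.** Formula (6) now holds for all hidden and output nodes. Taking $\alpha=1$ at the outputs, Lemma 8(c) gives $w'_{sv}=\alpha_v\omega_{sv}$ for all $s,v$. So $G'$ contains every edge of $G$, as well as an edge $s\to v$ whenever $s\to q\to v$ with $q\in S$.

The two graphs have equally many edges, so $G'=G$. Thus the relabeling was an automorphism, and every unit of $S$ is bypassed. Reflecting $w$ at the units of $S$ produces the pre-activations $z'$, and hence the weights $w'$ by Lemma 8(c). ∎

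### 6.6 Proof of Theorem 5

Take a CNF formula with clauses $K_1,\dots,K_m$. Add a new variable $t$ as a literal to every clause, and add the clause $K_0=\{\neg t\}$. This preserves satisfiability.

Create hidden units $s_0,\dots,s_{m+1}$, of which only the last feeds the output. For every literal of $K_j$, create a separate directed path from $s_j$ to $s_{j+1}$, called its *track*. For every two complementary literal occurrences in different clauses, create one input, and place on each of the two tracks a *guard* unit that reads only this input. Insert further units so that no two guards are adjacent and every track has an interior unit. Every unit other than a guard reads one private input.

A trap cannot contain a unit with a private input, so it is a union of guard pairs. No guard has a child that is a guard, so a trap for $P$ lies inside $P$. Hence a set that contains no guard pair is free.

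Suppose the formula is satisfiable. An edge on the track of $K_0$ can be continued along true literals. Any later edge can be continued along its own track, if it has one, and then along the tracks of $t$. These paths contain no guard pair, so the graph is rigid by Theorem 3.

Suppose it is unsatisfiable. Then every path from $s_0$ to the output contains a guard pair. Make all biases and all weights between hidden units negative, and give paired guards input weights of opposite signs. On this open set, paired guards are never active together. The derivative of $f$ with respect to the bias of $s_0$ is therefore zero, and the graph is not rigid. ∎

### 6.7 Proof of Theorem 6

Assume (1). We show that every set $P$ of unfolded units that is totally ordered by $\prec$ is free. Vectors $b_v$ from different time steps have disjoint supports, and any $n_0$ of them from one time step are independent.

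Let $Y$ be a trap for $P$, and let $Y_t$ be its part at the latest time that it meets. The second condition of Definition 2 gives $|Y_t|\ge n_0+1$. By the first, every unit of $Y_t$ has a path inside $Y_t$ to $P$. So $Y_t$ consists of the last unit of $P\cap Y_t$ and some of its ancestors at time $t$. This gives $|Y_t|\le1+n_1+\dots+n_{L-1}\le n_0$, a contradiction.

Next, $P$ has at most $L\le n_0$ units at each time. A linear relation among $\ell_q$ and the $\ell_v$, $v\in P$, can therefore involve only the time step of $q$. It then relates at most $n_0+1$ distinct rows of the generic matrix $(B\ c)$, so it is trivial.

Theorem 3 and case (II) of Lemma 9 now apply. No unit is bypassed, because a unit at time $t$ reads $x_t$ and feeds $y_t$, which does not read $x_t$. So $w'$ arises from $w$ by an automorphism and a rescaling of the unfolded graph.

An automorphism preserves the time of a unit, since it fixes the inputs. It also preserves the layer, which is determined by the number of ancestors at the same time. At each time step we thus have $(B'\ c')=D_t(B\ c)$, with $D_t$ as in the definition of equivalence. The rows of $(B\ c)$ are pairwise non-proportional, so $D_t$ does not depend on $t$. Every parameter appears on an edge when $T\ge2$, and hence $\theta'$ is equivalent to $\theta$.

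If (1) fails, fix a unit of layer $L$. Together with all lower units at the same time, it forms a trap for itself. These units have distinct incoming parameters, so the choices in the proof of Lemma 2 can be made. The resulting inequality holds at every time step. ∎

### 6.8 Proof of Theorem 7

**Part (a).** Let $T=3H+1$, and put
$$\mathcal A=(I-U)^{-1}A,\qquad \mathcal B=(I-U)^{-1}B,\qquad \bar c=(I-U)^{-1}c .$$
At any time when $z_t\ge0$, the network obeys the linear recursion
$$h_t=\mathcal Ah_{t-1}+\mathcal Bx_t+\bar c .\tag{8}$$
Let $\hat h_t(x)$ solve (8) from $\hat h_0=0$, and let $\Omega=\{x:\hat h_t(x)>0\text{ for }1\le t\le T\}$. On the closure of $\Omega$ we have $z_t=h_t=\hat h_t$. Consider four conditions.

1. The entries of $U$, $B$ and $C$ allowed by the architecture are positive.
2. The block Hankel matrix $(C\mathcal A^{i+k}\mathcal B)_{1\le i\le H,\ 0\le k<H}$ has rank $H$.
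3. For each unit $j$ there is an input sequence $x^j$ at which $\hat h_{H+1}[j]=0$ and all other coordinates of $\hat h_1,\dots,\hat h_T$ are positive.
4. The matrix $A$ is invertible, and the blocks $(l,l)$ and $(l,l-1)$ of $\mathcal A$ have no zero entry.

Conditions 1–3 together define an open set, since condition 1 makes each $\hat h_{H+1}[j]$ a nonconstant affine function. Condition 4 is open and dense. It suffices to find a point satisfying 1–3, and to show that 1–4 imply identifiability.

*A point satisfying 1–3.* Set the allowed entries of $U,B,C$ to one. Number the units layer by layer, and take $A=\varepsilon\operatorname{diag}(d_1,\dots,d_H)$ with $0<d_1<\dots<d_H\le1/(2L)$. We use only the first input coordinate. Let $\varphi_l(\zeta)=\sum_{j\in\text{layer }l}(1-\varepsilon d_j\zeta)^{-1}$. For $j$ in layer $l$,
$$\sum_{k\ge0}(\mathcal A^k\mathcal B)_{j1}\zeta^k=\frac{\varphi_1(\zeta)\cdots\varphi_{l-1}(\zeta)}{1-\varepsilon d_j\zeta}.\tag{9}$$
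The corresponding series for an output is $\varphi_1\cdots\varphi_L$. At a pole of one factor, the terms of any other factor all have the same sign, so no pole is cancelled. Partial fractions give $(C\mathcal A^k\mathcal B)_{11}=\sum_jr_j(\varepsilon d_j)^k$ with all $r_j\ne0$. The Vandermonde factorization of the Hankel matrix now gives condition 2.

The first two coefficients of (9) are $p_j=n_1\cdots n_{l-1}$ and $\varepsilon p_j\mu_j$. Here $\mu_j$ is $d_j$ plus the sum, over the lower layers, of the average of $d$ in each. The $\mu_j$ are distinct and lie in $(0,1/2]$. Choose $c$ so that the vector with coordinates $p_j(1+\varepsilon\mu_j^2/2)$ is a fixed point of (8) with zero input.

Let $x^j$ equal $-\mu_j$ at time $H$, equal $-1+s$ at time $H+1$, and be zero otherwise. Since $\mathcal A=O(\varepsilon)$ and $H+1\ge2$,
$$\hat h_{H+1}[k]/p_k=s+\tfrac\varepsilon2\big((\mu_k-\mu_j)^2-\mu_j^2\big)+O(\varepsilon^2),$$
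with a remainder independent of $s$. For small $\varepsilon$, some $s=O(\varepsilon)$ makes this zero for $k=j$ and positive for $k\ne j$. At all other times, $\hat h_t[k]/p_k\ge1/2-O(\varepsilon)$. This proves condition 3.

*Identifiability.* Assume 1–4, and let $\theta'$ have the same outputs. For $H\le t\le2H+1$, the Jacobian on $\Omega$ of $(y_{t+1},\dots,y_{t+H})$ with respect to $(x_t,\dots,x_{t-H+1})$ is the Hankel matrix, of rank $H$. In the primed network this dependence passes through $h'_t$. If a coordinate of $z'_t$ were negative at a point of $\Omega$, a Lipschitz function of $H-1$ variables would cover an $H$-dimensional set. Therefore $z_t'\ge0$ on $\Omega$, and the primed network obeys its own recursion (8) at these times.

For $t\in\{H,H+1\}$ it follows that, on $\Omega$,
$$(y_{t+1},\dots,y_{t+H})=\mathcal Oh_t+\mathcal M(x_{t+1},\dots,x_{t+H})=\mathcal O'h'_t+\mathcal M'(x_{t+1},\dots,x_{t+H}).$$
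The matrices $\mathcal O,\mathcal O'$ have rank $H$, the maps $\mathcal M,\mathcal M'$ are affine, and none of them depends on $t$. States do not depend on later inputs, so $\mathcal M-\mathcal M'$ is constant. By condition 2, the affine map $x\mapsto\hat h_t$ is onto $\mathbb R^H$. Hence there are an invertible matrix $D$ and a vector $e$ with
$$h'_t=Dh_t+e\quad\text{on the closure of $\Omega$, for }t=H,H+1 .$$

Near $x^j$, the boundary of $\Omega$ is the hyperplane $\hat h_{H+1}[j]=0$. At each of its points near $x^j$, condition 1 shows that $y_{H+1}$ has a kink as a function of $x_{H+1}$. Some primed unit at time $H+1$ must vanish there. So an open piece of $\{h\in\mathbb R^H:h[j]=0\}$ is covered by the hyperplanes $\{(Dh+e)[k]=0\}$, and one of them coincides with it. Thus $(Dh+e)[k]=\alpha_jh[j]$ for some $k$, with $\alpha_j>0$ because $h'\ge0$. As this holds for every $j$, we get $e=0$, and $D$ is a positive diagonal matrix times a permutation.

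The pair $(h_H,x_{H+1})$ ranges over an open set, so
$$\mathcal A'=D\mathcal AD^{-1},\quad\mathcal B'=D\mathcal B,\quad\bar c'=D\bar c,\quad C'=CD^{-1},\quad c_0'=c_0 .$$
Call a set of units *closed* if, whenever it contains $j$ and $\mathcal A_{jk}\ne0$, it contains $k$. By condition 4, the nonempty closed sets are the unions of the first $l$ layers. These unions are also closed for the block triangular matrix $\mathcal A'$. Comparing cardinalities shows that the permutation preserves the layers.

We may therefore replace $\theta'$ by an equivalent vector for which $D=I$. The identities $\mathcal A_{ll}=A_{ll}$ and $\mathcal A_{l,l-1}=U_{l,l-1}A_{l-1,l-1}$ give $A'=A$ and $U'=U$. Then $B'=B$ and $c'=c$.

**Part (b).** A unit of layer $L\ge2$ whose incoming weights and bias are negative is never active, so the architecture is not rigid.

For the second claim, silence all but two units of layer $L$ in this way. Give the remaining two small negative weights from layer $L-1$. Give the first a bias and a self-weight close to $1$. Give the second a recurrent weight close to $1$ from the first, and a bias close to $1/2-T$.

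By induction on $t\le T$, for every input the first unit is at most $t+1/4$ and the second is inactive. On the zero input, the pre-activation of the second unit at time $T+1$ is close to $1/2$. Changing its output weight therefore changes $y_{T+1}$ and no earlier output. These choices can be made throughout an open set. ∎

## 7 Conclusion

Whether rescaling is typically the only continuous invariance is decided by how the inputs are distributed over the graph. One recurrent layer always has enough of them, so the feasible rescalings of [1], together with permutations, are its complete list of invariances almost everywhere. For plain stacked networks the list is complete on one open set and incomplete on another.

Our almost-everywhere results use biases and unrestricted real inputs. They do not address finite alphabets or stability under noise. For arbitrary sharing maps, and for graphs with hidden units that feed no output, we have proved a sufficient condition but not an exact one.
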